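\documentclass[11pt, letterpaper]{amsart}
\usepackage{amsmath, amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vt}{\vartheta}
\newcommand{\pair}[2]{\langle #1, #2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textit{\underline{#1}}}

\begin{document}

\title[Uniqueness of the equilibrium completion]{Uniqueness of the equilibrium market completion for stochastic differential utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

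\begin{abstract}
This paper studies agents with homothetic stochastic differential utilities who invest in an incomplete market, without borrowing as a group, and trade among themselves the fictitious assets which complete it. Pure exchange economies are covered as well. Let $\sigma\in(0,1/2]$ be a lower bound for all elasticities of intertemporal substitution and all reciprocals of risk aversion. We prove that there is at most one equilibrium when $\eta\leq 4\sigma(1-\sigma)$, where $\eta\in[0,1]$ is an explicit measure of how far income shares move across dates and states. In particular, incomes are unrestricted when $\sigma=1/2$. For Epstein-Zin utility the condition is sharp for every range of income shares: when it fails, some economy with a single riskless asset has at least three equilibria. The proof combines a concavity property of the stochastic differential dual with a strong data processing inequality. General existence of equilibrium is not addressed.
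\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An investor in an incomplete market behaves as if the market had been completed by fictitious assets, priced so that she does not want to hold them. This is the \emph{least favorable completion} of \citet{HP} and \citet{KLSX}. \citet{MX} extended it to the stochastic differential utility of \citet{DE}. For homothetic aggregators they introduced a recursive functional of state price densities, the \emph{stochastic differential dual}, and for Epstein-Zin utility they identified its minimizer with the utility gradient.

Suppose now that several such investors face the same market, and that they receive incomes which the market does not span. Each would choose a different completion, so they gain from trading the fictitious assets with one another. The analogue of the least favorable completion is a state price density at which the \emph{group} holds none of these assets. For one investor this density solves a convex problem. For a group, the completion also determines the value of each member's income, hence the weight of her preferences in the pricing of the completion. We ask when this feedback leaves only one solution.

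When there is no outside market, this is the uniqueness problem for Arrow-Debreu equilibrium. For stochastic differential utility, \citet{DGS} established existence under conditions on the aggregators, and \citet{DUW} characterized efficient allocations. The uniqueness results known to us restrict either incomes or preferences severely. Homothetic agents whose incomes are \emph{proportional} can be aggregated, cf.\ \citet{Eis} and \citet{Chip}. For arbitrary incomes, \citet{KLS} and \citet{Dana} require \emph{time-additive} utility with relative risk aversion at most one. The results closest to ours concern finitely many goods. \citet{CMPV} obtained a convex formulation, and uniqueness, for CES utilities with elasticity down to $1/2$, and \citet{JV} gave convex programs for certain nested CES economies with production. Below $1/2$ there are examples with several equilibria, cf.\ \citet{TW17}, and sufficient conditions for economies with two goods, cf.\ \citet{GW} and \citet{Won}. See \citet{TW24} for a survey. Asset pricing applications lie well below this threshold: \citet{BY} use risk aversion as high as $10$.

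This paper gives a criterion which covers every level of risk aversion. Let $\sigma\in(0,1/2]$ bound from below each agent's elasticity of intertemporal substitution (EIS) and the reciprocal of her risk aversion. Let the vector of income shares take values in a set $\Theta$. For homothetic aggregators and an arbitrary filtration, and provided that the group's wealth in the outside market must stay nonnegative, we show that there is at most one equilibrium if
\begin{equation}\label{eq:intro}
 \eta(\Theta)\leq 4\sigma(1-\sigma).
\end{equation}
The coefficient $\eta(\Theta)\in[0,1]$ is defined in \eqref{eq:eta}. Proportional incomes correspond to $\eta=0$, and the CES threshold to $\sigma=1/2$. We are not aware of \eqref{eq:intro} between these two ends even for CES utilities and finitely many goods. For Epstein-Zin agents with common risk aversion $\gamma$ and EIS $\psi$, and $\sigma=\min\{1/\gamma,\psi,1/2\}$, the condition is also necessary for uniqueness in all economies with shares in $\Theta$. For instance, when $\gamma=10$ and $\psi=1.5$, there is at most one equilibrium if the ratio of any two incomes varies by a factor of at most $16$. No larger factor will do.

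The proof compares two equilibria $D$ and $D'$ by pricing consumption with the geometric mean $D^{\sigma}(D')^{1-\sigma}$, which is again a state price density. The stochastic differential dual provides a lower bound for this cost. As a result, the map from the distribution of wealth to prices is Lipschitz in the Hellinger distance, with constant $(4\sigma(1-\sigma))^{-1/2}$. The map from prices back to wealth is a Markov kernel, and it contracts the same distance by $\sqrt{\eta}$.

The paper proceeds as follows. Section \ref{sec:setting} defines equilibrium and derives the inequality for the dual. Section \ref{sec:main} presents the uniqueness theorem, its converse for Epstein-Zin utility, and explicit conditions on incomes. The proofs are collected in the appendix.

\section{Equilibrium completion}\label{sec:setting}

\subsection{General setting}
Let $(\Omega,(\F_t)_{0\leq t\leq T},\F,\prob)$ satisfy the usual conditions, with $\F_0$ trivial, and write $\E_t=\E[\,\cdot\,|\F_t]$. Streams of income or consumption are nonnegative progressively measurable processes. Their values on $(0,T)$ are rates, and their values at $0$ and $T$ are lump sums. The value of a stream $e$ at prices $D$ is
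\[
 \pair{D}{e}:=\int De\,d\Lambda:=D_0e_0+\E\Big[\int_0^T D_te_t\,dt+D_Te_T\Big],
\]
which also defines the measure $\Lambda$ on $[0,T]\times\Omega$. There is no lump sum consumption at time $0$.

An agent is described by a risk aversion $0<\gamma\neq1$ and a function $k\in C^2(0,\infty)$ with $k'>0$ and $k''<0$. Her aggregator is
\begin{equation}\label{eq:f}
 f(c,u)=(1-\gamma)u\;k(c/v),\qquad\text{where } v=((1-\gamma)u)^{\frac1{1-\gamma}} .
\end{equation}
This is the homothetic form which underlies \citet[Assumption 2.5]{MX}. We do not need $f$ to be convex or concave in $u$. The \textbf{EIS} is the function $\psi(x):=-k'(x)/(xk''(x))$. \textbf{Epstein-Zin utility}, with discount rate $\delta>0$ and constant EIS $0<\psi\neq1$, corresponds to
\begin{equation}\label{eq:EZ}
 k(x)=\delta\,\frac{x^{1-1/\psi}-1}{1-1/\psi}.
\end{equation}

\begin{defn}\label{def:plan}
A \textbf{plan} is a pair $(c,U)$, where $c$ is a consumption stream which is strictly positive on $(0,T]$, and $U$ is a c\`adl\`ag process such that $\inf_t(1-\gamma)U_t>0$ a.s., $\E[c_T^{1-\gamma}+\int_0^T|f(c_s,U_s)|ds]<\infty$, and
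\[
 U_t=\E_t\Big[\frac{c_T^{1-\gamma}}{1-\gamma}+\int_t^Tf(c_s,U_s)\,ds\Big],\qquad t\leq T.
\]
Its \textbf{certainty equivalent} is the process $v=((1-\gamma)U)^{1/(1-\gamma)}$.
\end{defn}

The process $U$ is of class (D). Because it is part of the plan, no existence or uniqueness theory for the utility equation will be needed.

There are $n$ agents. Agent $i$ has preferences $(\gamma_i,k_i)$ and an income $e^i$ which is not $\Lambda$-null. Here $e^i_0$ is her initial capital. Set $e=\sum_ie^i$, assume $\int_0^Te_t\,dt<\infty$ a.s., and define on $\{e>0\}$ the vector of \textbf{income shares}
\[
 \vt:=(e^1,\dots,e^n)/e .
\]
We treat two kinds of economies together.

\begin{enumerate}
\item[(a)] In an \textbf{open economy} there is a market of assets whose prices are positive semimartingales. Let $\cN$ be the class of strictly positive self-financing wealth processes $N$, with $N_->0$ and $N_0=1$. An aggregate consumption stream $C$ is \textbf{feasible} if, for some $N\in\cN$, the wealth of the group
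\[
 X_t=N_t\Big(e_0+\int_0^t\frac{e_s-C_s}{N_s}\,ds\Big)
\]
is nonnegative and $C_T\leq X_T+e_T$. The class $\cD$ of \textbf{state price densities} consists of the strictly positive c\`adl\`ag processes $D$ such that $DN$ is a supermartingale for every $N\in\cN$.
\item[(b)] In a \textbf{pure exchange economy}, $e_0=0$, a stream $C$ is feasible if $C\leq e$, and $\cD$ consists of all strictly positive progressively measurable processes. The value $D_0$ plays no role.
\end{enumerate}

\begin{defn}\label{def:eq}
An \textbf{equilibrium} consists of $D\in\cD$ with $\pair{D}{e}<\infty$ and plans $(c^i,U^i)$, $i\leq n$, such that
\begin{enumerate}
\item[(i)] $(c^i,U^i)$ maximizes $U_0$ over all plans of agent $i$ with $\pair{D}{c}\leq\pair{D}{e^i}$;
\item[(ii)] $\sum_ic^i$ is feasible.
\end{enumerate}
We normalize $\pair{D}{e}=1$, and identify equilibria whose prices and consumption streams agree $\Lambda$-a.e.
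\end{defn}

In (i) each agent faces the market completed by $D$, while (ii) says that the fictitious assets are in zero net supply. When $n=1$ and the only income is initial capital, $D$ is a least favorable completion, because $c^1$ is affordable in every other completion. This is a consequence of the case $s=1$ of the following lemma.

\begin{lem}\label{lem:geo}
Let $D,D'\in\cD$ give $e$ finite value, and let $C$ be feasible. Then
\[
 \pair{D^s(D')^{1-s}}{C}\leq\pair{D^s(D')^{1-s}}{e}<\infty\qquad\text{for every } s\in[0,1].
\]
\end{lem}

This is the only property of the market that the uniqueness proof uses. Its proof needs $X\geq0$.

\subsection{The stochastic differential dual}
Fix one agent and drop the index $i$. Set
\[
 p:=\frac{\gamma-1}{\gamma},\qquad k^*(z):=\sup_{x>0}\,(k(x)-xz),\qquad K^{D,c}_t:=\E_t\Big[\int_t^TD_sc_s\,ds+D_Tc_T\Big].
\]
Let $D$ be strictly positive and progressively measurable. We say that a plan is \textbf{optimal at $D$} if it maximizes $U_0$ subject to $\pair{D}{c}\leq w$, for some budget $w\in(0,\infty)$. For such a plan define
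\[
 K:=K^{D,c},\qquad P:=\frac Kv,\qquad x:=\frac cv,\qquad Q:=\frac{U}{U_0}\exp\Big((1-\gamma)\int_0^\cdot k(x_s)\,ds\Big).
\]
By \eqref{eq:f} and It\^o's formula, $Q$ is a positive local martingale. The \textbf{price index} $P$ is the cost of one unit of certainty equivalent, and $P_T=D_T$.

\begin{lem}\label{lem:foc}
Let $(c,U)$ be optimal at $D$ with budget $w$. Then $K_0=w$, and the following statements hold:
\begin{enumerate}
\item[(i)] $P\tilde v\leq K^{D,\tilde c}$ for every plan $(\tilde c,\tilde U)$ with $\pair{D}{\tilde c}<\infty$ and certainty equivalent $\tilde v$.
\item[(ii)] $k'(x)=D/P$, $dt\otimes d\prob$-a.e., and $K=K_0\,Q\exp(-\int_0^\cdot x_sk'(x_s)ds)$.
\item[(iii)] $(P/P_0)^p=Q\exp(p\int_0^\cdot k^*(D_s/P_s)ds)$.
\end{enumerate}
\end{lem}

Part (ii) is the utility gradient formula of \citet{DS}, cf.\ also \citet[Corollary 3.5]{MX}. We derive it from optimality alone. Part (iii) says that, for $V:=\frac{\gamma}{1-\gamma}P^p$, the process
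\[
 V+\int_0^\cdot P_s^p\,k^*(D_s/P_s)\,ds
\]
is a local martingale, with $V_T=\frac\gamma{1-\gamma}D_T^p$. This is the equation of the stochastic differential dual in local form. Under \eqref{eq:EZ} its driver is that of \citet[Equation (2.17)]{MX}.

A price index is always concave in $D$. The next result is the tangent inequality for a stronger property, the concavity of $P_0^{1-\sigma}$ in $D^{1-\sigma}$.

\begin{prop}\label{prop:key}
Let $\sigma\in(0,1)$ satisfy $\gamma\leq1/\sigma$ and $\psi(\cdot)\geq\sigma$. Let $(c,U)$ and $(c',U')$ be optimal at $D$ and $D'$, with price indices $P$ and $P'$. If $\pair{D'}{c}<\infty$, then
\begin{equation}\label{eq:key}
 \pair{D^\sigma(D')^{1-\sigma}}{c}\;\geq\;\pair{D}{c}\,\big(P_0'/P_0\big)^{1-\sigma}.
\end{equation}
\end{prop}

\section{Main results}\label{sec:main}

\subsection{Uniqueness}
We impose a common bound on the agents' preferences.

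\begin{ass}\label{ass:sigma}
The constant $\sigma\in(0,1/2]$ satisfies $\gamma_i\leq1/\sigma$ and $\psi_i(\cdot)\geq\sigma$ for all $i$.
\end{ass}

For Epstein-Zin agents this always holds with $\sigma=\min_i\min\{1/\gamma_i,\psi_i,1/2\}$. An equilibrium determines two probability distributions: the value of income $d\mu:=De\,d\Lambda$ on dates and states, and the wealth $w=(w_1,\dots,w_n)$ on agents, where
\[
 w_i:=\pair{D}{e^i}=\int\vt^i\,d\mu>0 .
\]
Let $h(\mu,\mu')^2:=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ denote the squared Hellinger distance. The first estimate shows that wealth controls prices.

\begin{prop}\label{prop:lip}
Let Assumption \ref{ass:sigma} hold. Consider two economies which differ at most in their income shares, and an equilibrium of each, with distributions $(\mu,w)$ and $(\mu',w')$. Then
\[
 4\sigma(1-\sigma)\,h(\mu,\mu')^2\leq h(w,w')^2 .
\]
\end{prop}

For the opposite direction, let $\Theta$ be a nonempty subset of the unit simplex in $\mathbb R^n$. With the convention $0/0=0$, define
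\begin{equation}\label{eq:eta}
 \ell_\lambda(\vt,\bar\vt):=\lambda(1-\lambda)\sum_{i=1}^n\frac{(\vt^i-\bar\vt^i)^2}{\lambda\vt^i+(1-\lambda)\bar\vt^i},\qquad
 \eta(\Theta):=\sup_{\vt,\bar\vt\in\Theta}\ \sup_{0<\lambda<1}\ell_\lambda(\vt,\bar\vt).
\end{equation}
To interpret $\ell_\lambda$, toss a coin with bias $\lambda$ to select $\vt$ or $\bar\vt$, and then draw an agent according to the selected shares. Then $\ell_\lambda$ is the fraction of the variance of the coin which is explained by the identity of the agent. In particular $0\leq\eta(\Theta)\leq1$.

\begin{lem}\label{lem:sdpi}
Let $\vt$ be a measurable map with values in $\Theta$, and let $\mu,\mu'$ be probability measures on its domain. Then $w=\int\vt\,d\mu$ and $w'=\int\vt\,d\mu'$ satisfy $h(w,w')^2\leq\eta(\Theta)\,h(\mu,\mu')^2$.
\end{lem}

This lemma is known in information theory. The comparison of the Hellinger and $\chi^2$ contraction coefficients goes back to \citet{CRS}, and the reduction to two points is due to \citet{OP}. A short proof is included for completeness. The two estimates combine into our main result.

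\begin{thm}\label{thm:unique}
Let Assumption \ref{ass:sigma} hold, and let the income shares belong to $\Theta$, $\Lambda$-a.e.\ on $\{e>0\}$. If
\[
 \eta(\Theta)\leq4\sigma(1-\sigma),
\]
then the economy, open or pure exchange, has at most one equilibrium. In particular, this holds for arbitrary incomes when $\gamma_i\leq2$ and $\psi_i(\cdot)\geq1/2$ for all $i$.
\end{thm}

When the inequality is strict, equilibrium prices are also stable under redistribution.

\begin{cor}\label{cor:stable}
In the setting of Proposition \ref{prop:lip}, let $\vt$ and $\vt'$ be the two share processes. If $\vt$ takes values in $\Theta$ and $\eta(\Theta)<4\sigma(1-\sigma)$, then
\[
 h(\mu,\mu')\leq\frac{1}{2\sqrt{\sigma(1-\sigma)}-\sqrt{\eta(\Theta)}}\,\Big(\int\sum_i\big(\sqrt{\vt^i}-\sqrt{\vt'^{\,i}}\big)^2d\mu'\Big)^{1/2}.
\]
\end{cor}

\begin{rem}
The same results hold when agent $i$ evaluates plans under her own measure $\prob^i\sim\prob$, with density process $Y$. Apply Lemma \ref{lem:foc} and Proposition \ref{prop:key} under $\prob^i$ to $D/Y$ and $D'/Y$. The factor $1/Y$ commutes with geometric means, so \eqref{eq:key} is unchanged.
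\end{rem}

\begin{rem}
We do not prove existence, but the estimates reduce it to the case of proportional incomes. Suppose that, for each $w$ in the interior of the simplex, the economy with incomes $w_ie$ has an equilibrium, with price $D(w)$. By Proposition \ref{prop:lip} and Lemma \ref{lem:sdpi}, the map $w\mapsto(\pair{D(w)}{e^i})_i$ is Lipschitz for $h$, with constant $(\eta(\Theta)/(4\sigma(1-\sigma)))^{1/2}$. If this constant is less than one and all shares are at least $b>0$, the map is a contraction of $\{w:\min_iw_i\geq b\}$. Its iterates converge geometrically to a fixed point, which gives the equilibrium.
\end{rem}

\subsection{Sharpness for Epstein-Zin utility}
The condition of Theorem \ref{thm:unique} cannot be relaxed for any choice of $\gamma$, $\psi$ and $\Theta$.

\begin{thm}\label{thm:sharp}
Let $0<\gamma\neq1$ and $0<\psi\neq1$, and set $\sigma=\min\{1/\gamma,\psi,1/2\}$. If $\eta(\Theta)>4\sigma(1-\sigma)$, then there is an open economy with at least three equilibria, in which
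\begin{enumerate}
\item[(i)] all agents have Epstein-Zin utility with parameters $\gamma$ and $\psi$ and the same beliefs, so that they differ only in their constant discount rates and their incomes;
\item[(ii)] the income shares take two values, both in $\Theta$ (agents whose share vanishes in both are left out);
\item[(iii)] $\Omega$ has at most two points, and the only asset is a riskless one with bounded interest rate.
\end{enumerate}
\end{thm}

Thus $\eta(\Theta)\leq4\sigma(1-\sigma)$ is necessary and sufficient for all economies with these preference parameters and shares in $\Theta$ to have at most one equilibrium. Only the smaller of $1/\gamma$ and $\psi$ matters. A high EIS does not compensate for high risk aversion, and low risk aversion does not compensate for a low EIS.

\subsection{Explicit conditions on incomes}
The coefficient $\eta$ can be bounded by quantities which are read directly from incomes.

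\begin{prop}\label{prop:explicit}
Let Assumption \ref{ass:sigma} hold with $\sigma<1/2$. There is at most one equilibrium if either of the following conditions holds $\Lambda$-a.e.\ on $\{e>0\}$:
\begin{enumerate}
\item[(i)] All incomes are positive, and each ratio $e^i/e^j$ stays in a fixed interval $[b_{ij},Rb_{ij}]$, where
\[
 R\leq R(\sigma):=\Big(\frac{\sqrt{1-\sigma}+\sqrt\sigma}{\sqrt{1-\sigma}-\sqrt\sigma}\Big)^4 .
\]
\item[(ii)] $e^i\geq b_ie$ for constants $b_i\geq0$ with $\sum_ib_i\geq(1-2\sigma)^2$.
\end{enumerate}
For Epstein-Zin utility with $\min\{1/\gamma,\psi\}=\sigma$, the bound $R(\sigma)$ is the best possible, already for two agents.
\end{prop}

The proof of (i) bounds $\sqrt\eta$ by $(\sqrt R-1)/(\sqrt R+1)$, the contraction ratio of \citet{Birk}.

\begin{exa}[Long-run risk parameters]
Let all agents have Epstein-Zin utility with $\gamma_i\leq10$ and $\psi_i\geq0.1$, and arbitrary discount rates. Then $R(1/10)=16$. Hence there is at most one equilibrium whenever each agent's share of aggregate income stays between some positive level and four times that level. Nothing is required of the dynamics of aggregate income or of asset prices. If $\gamma_i\leq5$ and $\psi_i\geq0.2$, then $R(1/5)=81$, and four can be replaced by nine.
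\end{exa}

\begin{exa}[Flat tax]
Suppose that all incomes, including initial capital, are taxed at a flat rate, and that the proceeds are returned in fixed proportions. By (ii), a rate of at least $(1-2\sigma)^2$ rules out multiple equilibria for all pre-tax incomes. When $\gamma_i\leq3$ and $\psi_i\geq1/3$, a rate of $1/9$ suffices.
\end{exa}

\appendix
\section{Proofs}

Localizing sequences $(\tau_j)$ are understood to satisfy $\prob(\tau_j=T)\to1$.

\begin{proof}[Proof of Lemma \ref{lem:geo}]
Set $\tilde D=D^s(D')^{1-s}$. Since $\tilde D\leq D+D'$, we have $\pair{\tilde D}{e}<\infty$. In a pure exchange economy nothing else needs to be proved. In an open economy, $\tilde DN=(DN)^s(D'N)^{1-s}$ is a supermartingale by the conditional H\"older inequality. The process $Y=X/N$ is nonnegative and absolutely continuous, and
\[
 d(\tilde D_tX_t)+\tilde D_t(C_t-e_t)\,dt=Y_t\,d(\tilde D_tN_t).
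\]
Hence $\tilde DX+\int_0^\cdot\tilde D_t(C_t-e_t)dt$ is a local supermartingale. It is bounded from below by the integrable random variable $-\int_0^T\tilde D_te_tdt$, so its expectation at $T$ is at most $\tilde D_0e_0$. The claim follows from $C_T\leq X_T+e_T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:foc}]
Multiplying the consumption of a plan by a positive constant, and its certainty equivalent by the same constant, gives another plan. Therefore $K_0=w$, and $c$ has the least cost among all plans with initial utility $U_0$. We compare it with three families of such plans. In each case the new utility process is of class (D), its drift is integrable, and it satisfies the utility equation up to a local martingale. This is enough for Definition \ref{def:plan}.

\step{Proof of (i):} Fix $t$ and $j\geq1$, and let
\[
 B=\{P_t\tilde v_t>K_t^{D,\tilde c},\ 1/j\leq v_t/\tilde v_t\leq j\}\in\F_t .
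\]
On $B$, replace $(c,v)$ from time $t$ on by $(v_t/\tilde v_t)(\tilde c,\tilde v)$. The utility process is unchanged on $[0,t]$, and the cost changes by $\E[1_B(v_t/\tilde v_t)(K^{D,\tilde c}_t-P_t\tilde v_t)]$. Hence $\prob(B)=0$. Let $j\to\infty$ and use right-continuity in $t$.

\step{The first identity in (ii):} Let $g$ be a bounded progressively measurable process which vanishes outside $\{1/j\leq x\leq j\}$. For small $|\epsilon|$, set
\[
 x^\epsilon=(1+\epsilon g)x,\qquad \Gamma^\epsilon=\exp\Big(-\int_0^\cdot\big(k(x_s^\epsilon)-k(x_s)\big)ds\Big),\qquad v^\epsilon=\Gamma^\epsilon v .
\]
Let $c^\epsilon=x^\epsilon v^\epsilon$ on $(0,T)$ and $c^\epsilon_T=v^\epsilon_T$. The process $U^\epsilon=(\Gamma^\epsilon)^{1-\gamma}U$ has drift $-(1-\gamma)U^\epsilon k(x^\epsilon)=-f(c^\epsilon,U^\epsilon)$, which is bounded in absolute value by a multiple of $|f(c,U)|+|U|$. Thus $(c^\epsilon,U^\epsilon)$ is a plan with $U_0^\epsilon=U_0$. The ratio $c^\epsilon/c$ and its derivative in $\epsilon$ are uniformly bounded. Differentiating the cost at $\epsilon=0$ and using Fubini's theorem, we obtain
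\[
 0=\E\Big[\int_0^Tg_t\big(D_tc_t-x_tk'(x_t)K_t\big)dt\Big].
\]
Since $g$ and $j$ are arbitrary,
\begin{equation}\label{eq:m}
 Dc=mK,\qquad\text{where } m:=xk'(x).
\end{equation}
Equivalently, $k'(x)=D/P$. Note that $K_t\geq\E_t[D_Tc_T]$ is bounded away from zero along almost every path, so $\int_0^Tm_tdt<\infty$ a.s.

\step{The second identity in (ii):} Let $\tau\leq T$ be a stopping time such that $Q_{\cdot\wedge\tau}$ is a martingale. Let $\xi$ be bounded and $\F_\tau$-measurable, and set $\Xi_t=\E_t[Q_\tau\xi]/Q_{t\wedge\tau}$. Then $\Xi$ is bounded, $\Xi=\xi$ on $[\tau,T]$, and $\Xi Q$ is a local martingale. Conditioning on $\F_t$ inside the time integral gives
\begin{equation}\label{eq:B}
 \pair{D}{\Xi c}=\E[\xi Q_\tau J_\tau],\qquad\text{where } J_t:=\frac{K_t}{Q_t}+\int_0^t\frac{D_sc_s}{Q_s}\,ds .
\end{equation}
Taking $\xi=1$ shows that $\E[Q_\tau J_\tau]=K_0$. Now let $\E[Q_\tau\xi]=0$, so that $\Xi_0=0$. For small $|\epsilon|$, the pair
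\[
 \big((1+\epsilon\Xi)^{1/(1-\gamma)}c,\ (1+\epsilon\Xi)U\big)
\]
is a plan with initial utility $U_0$. Indeed, its ratio $x$ is unchanged and $(1+\epsilon\Xi)Q$ is a local martingale. Differentiating its cost at $\epsilon=0$ shows that \eqref{eq:B} vanishes. Consequently $\E[\xi Q_\tau J_\tau]=K_0\E[\xi Q_\tau]$ for every bounded $\F_\tau$-measurable $\xi$, that is, $J_\tau=K_0$. Taking $\tau=t\wedge\tau_j$ along a localizing sequence yields $J\equiv K_0$. By \eqref{eq:m}, $K/Q$ then solves $y=K_0-\int_0^\cdot m_sy_sds$, which proves the claim.

\step{Proof of (iii):} Part (ii) and the definition of $Q$ give
\begin{equation}\label{eq:Pv}
 P/P_0=(v/v_0)^{-\gamma}\exp\Big(\int_0^\cdot\big((1-\gamma)k(x_s)-m_s\big)ds\Big).
\end{equation}
Raise this identity to the power $p$, and use $-\gamma p=1-\gamma$, $(p-1)(1-\gamma)=p$, and $k(x)-m=k^*(D/P)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
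Set $q=1-\sigma$, $A=P'/P$, $z=D/P$ and $z'=D'/P'$. Let $Q'$ be the local martingale associated with $(c',U')$. Consider
\[
 L_t:=K_tA_t^q+\int_0^tc_sD_s^\sigma(D_s')^q\,ds .
\]
Since $K_T=D_Tc_T$ and $A_T=D_T'/D_T$, inequality \eqref{eq:key} reads $\E[L_T]\geq L_0$. It suffices to show that $L$ is of class (D) and is the sum of a local martingale and a nondecreasing process.

\step{Class (D):} Lemma \ref{lem:foc} (i), applied at $D'$, gives $KA=P'v\leq K^{D',c}$. Hence $0\leq KA^q=K^\sigma(KA)^q\leq K+K^{D',c}$, and the right-hand side is of class (D). The integral in $L$ is dominated by the integrable random variable $\int_0^Tc_s(D_s+D_s')ds$.

\step{Dynamics:} By Lemma \ref{lem:foc} (ii) and (iii), $KA^q=L_0\,M\,\Gamma$, where
\[
 M=Q^{1-q/p}(Q')^{q/p},\qquad\Gamma=\exp\Big(\int_0^\cdot\big[-m_s+q\big(k^*(z_s')-k^*(z_s)\big)\big]ds\Big).
\]
The condition $\gamma\leq1/\sigma$ means $q\geq p$. Thus $q/p\geq1$ if $\gamma>1$, while $q/p<0$ if $\gamma<1$. In both cases $(y,y')\mapsto y^{1-q/p}(y')^{q/p}$ is convex on $(0,\infty)^2$. The local martingales $Q,Q'$ and their left limits are positive. By It\^o's formula, $M$ is therefore the sum of a local martingale and a nondecreasing process. Moreover, \eqref{eq:m} gives $cD^\sigma(D')^q=mKA^q(z'/z)^q$. It follows that
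\begin{equation}\label{eq:dL}
 dL=L_0\Gamma\,dM+KA^q\Big[m\big((z'/z)^q-1\big)+q\big(k^*(z')-k^*(z)\big)\Big]dt .
\end{equation}

It remains to check that the bracket is nonnegative. Both $z$ and $z'$ lie in the range of $k'$. On this interval, let $I$ be the inverse of $k'$, so that $(k^*)'=-I$, $x=I(z)$ and $m=xz$. The condition $\psi(\cdot)\geq\sigma$ says that $y\mapsto y^\sigma I(y)$ is nonincreasing. Therefore, whichever of $z$ and $z'$ is larger,
\[
 k^*(z)-k^*(z')=\int_z^{z'}I(y)\,dy\leq\int_z^{z'}x\,(y/z)^{-\sigma}dy=\frac mq\big((z'/z)^q-1\big).
\]
This is the required inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lip}]
Set $q=1-\sigma$. For $0<b<a$, the Cauchy-Schwarz inequality gives
\[
 4(\sqrt a-\sqrt b)^2=\Big(\int_b^ay^{-1/2}dy\Big)^2\leq\int_b^ay^{\sigma-1}dy\int_b^ay^{-\sigma}dy=\frac{a+b-a^\sigma b^q-a^qb^\sigma}{\sigma q},
\]
and the inequality is strict if $\sigma<1/2$. Both ends are symmetric in $a$ and $b$. Apply this to the two equilibrium prices $D$ and $D'$, and integrate against $e\,d\Lambda$.

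Let $a_i$ be the ratio $P_0'/P_0$ for agent $i$. The two economies have the same feasible streams, so Lemma \ref{lem:geo} shows that $\pair{D'}{c^i}$ and $\pair{D}{c'^{\,i}}$ are finite. Hence Proposition \ref{prop:key} applies in both directions, and
\begin{equation}\label{eq:chain}
\begin{split}
 4\sigma q\,h(\mu,\mu')^2&\leq2-\pair{D^\sigma(D')^q}{e}-\pair{(D')^\sigma D^q}{e}\\
 &\leq2-\sum_i\Big(\pair{D^\sigma(D')^q}{c^i}+\pair{(D')^\sigma D^q}{c'^{\,i}}\Big)\\
 &\leq2-\sum_i\big(w_ia_i^q+w_i'a_i^{-q}\big)\\
 &\leq2-2\sum_i\sqrt{w_iw_i'}=h(w,w')^2 .
\end{split}
\end{equation}
The second line is Lemma \ref{lem:geo}, the third is Proposition \ref{prop:key}, and the fourth is the inequality between arithmetic and geometric means.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sdpi}]
Write $\eta=\eta(\Theta)$. Let $y\in\mathbb R^n$ and $g=\sum_iy_i\vt^i$. We first claim that
\begin{equation}\label{eq:corr}
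 \int g^2d\nu\leq\eta\int\sum_iy_i^2\vt^i\,d\nu\qquad\text{for every probability }\nu\text{ with }\int g\,d\nu=0 .
\end{equation}
If $\nu$ puts masses $\lambda$ and $1-\lambda$ on two points with shares $\vt$ and $\bar\vt$, the left-hand side equals $\lambda(1-\lambda)(\sum_iy_i(\vt^i-\bar\vt^i))^2$. Then \eqref{eq:corr} follows from the Cauchy-Schwarz inequality and \eqref{eq:eta}. In general, let $\nu_\pm$ be the restrictions of $\nu$ to $\{\pm g>0\}$, and let $b=\int g\,d\nu_+$, which we may assume positive. With $\mathbf d_\omega$ the point mass at $\omega$,
\[
 \nu_++\nu_-=\frac1b\iint\big(|g(\omega')|\,\mathbf d_\omega+g(\omega)\,\mathbf d_{\omega'}\big)\,\nu_+(d\omega)\,\nu_-(d\omega').
\]
This is a mixture of two-point measures under which $g$ has mean zero. The set $\{g=0\}$ contributes only to the right-hand side of \eqref{eq:corr}, so the claim holds.

For $t\in(0,1)$, take $\nu=t\mu+(1-t)\mu'$ and $y_i=(w_i-w_i')/(tw_i+(1-t)w_i')$. Then $\int g\,d\nu=\sum_i(w_i-w_i')=0$. Set
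\[
 \chi_t:=\sum_i\frac{(w_i-w_i')^2}{tw_i+(1-t)w_i'}=\int g\,d(\mu-\mu')=\int\sum_iy_i^2\vt^i\,d\nu .
\]
The Cauchy-Schwarz inequality and \eqref{eq:corr} yield $\chi_t\leq\eta\int(d(\mu-\mu')/d\nu)^2d\nu$. Integrate this inequality in $t$, using the identity
\[
 (\sqrt a-\sqrt b)^2=\frac2\pi\int_0^1\frac{(a-b)^2}{ta+(1-t)b}\sqrt{t(1-t)}\,dt,\qquad a,b\geq0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Consider two equilibria, and keep the notation of \eqref{eq:chain}. Lemma \ref{lem:sdpi} gives $h(w,w')^2\leq4\sigma q\,h(\mu,\mu')^2$, so all inequalities in \eqref{eq:chain} are identities. The last one yields $w_i'=a_i^{2q}w_i$. If $\sigma<1/2$, the first one yields $\mu=\mu'$, hence $w=w'$ and $a_i=1$. If $\sigma=1/2$, then $2q=1$. In both cases
\[
 w_i'=a_iw_i\qquad\text{for all } i .
\]

\step{The prices agree:} By Lemma \ref{lem:foc} (i) at time $0$, $\pair{D'}{c^i}\geq a_iw_i=w_i'$. By Lemma \ref{lem:geo}, $\sum_i\pair{D'}{c^i}\leq1=\sum_iw_i'$. Hence $\pair{D'}{c^i}=a_iw_i$. Proposition \ref{prop:key} and H\"older's inequality now give
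\[
 w_ia_i^q\leq\pair{D^\sigma(D')^q}{c^i}\leq\pair{D}{c^i}^\sigma\pair{D'}{c^i}^q=w_ia_i^q .
\]
Since $c^i>0$, equality in H\"older's inequality forces $D'=a_iD$, $\Lambda$-a.e.\ on $(0,T]\times\Omega$. In an open economy this extends to time $0$ by right-continuity. The normalization then gives $D'=D$.

\step{The consumption streams agree:} Fix an agent. Both of her plans are optimal at $D$ with the same budget. Lemma \ref{lem:foc} (i) gives $P\leq P'$ and $P'\leq P$. In particular $v_0=v_0'$. Lemma \ref{lem:foc} (ii) and the strict concavity of $k$ give $x=x'$. Then \eqref{eq:Pv} gives $v=v'$, and so $c=c'$.

The last statement of the theorem is the case $\sigma=1/2$, because $\eta\leq1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stable}]
Let $\hat w=\int\vt\,d\mu'$. Proposition \ref{prop:lip}, the triangle inequality, and Lemma \ref{lem:sdpi} give
\[
 2\sqrt{\sigma(1-\sigma)}\,h(\mu,\mu')\leq h(w,\hat w)+h(\hat w,w')\leq\sqrt{\eta(\Theta)}\,h(\mu,\mu')+h(\hat w,w').
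\]
The triangle inequality in $L^2(\mu')$ bounds $|\sqrt{\hat w_i}-\sqrt{w_i'}|$ by the norm of $\sqrt{\vt^i}-\sqrt{\vt'^{\,i}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Since $\eta\leq1$, we have $\sigma<1/2$. Choose $\vt,\bar\vt\in\Theta$ and $\lambda\in(0,1)$ with $\ell:=\ell_\lambda(\vt,\bar\vt)>4\sigma(1-\sigma)$. We construct an economy with two goods and an unstable equilibrium, in the spirit of \citet{TW17}, and then realize it with Epstein-Zin agents on the horizon $T=1$.

\step{Step 1. Two goods:} Leave out the agents with $\vt^i=\bar\vt^i=0$, and set
\[
 w_i=\lambda\vt^i+(1-\lambda)\bar\vt^i,\qquad\beta_i=\frac{\lambda\vt^i}{w_i},\qquad\alpha_i=\lambda+\frac{\beta_i-\lambda}{2(1-\sigma)}\in(0,1).
\]
Under the weights $w$, the vector $\beta$ has mean $\lambda$ and variance $\lambda(1-\lambda)\ell$. For $z>0$, define
\[
 E(z):=\sum_i\big(z\lambda\vt^i+(1-\lambda)\bar\vt^i\big)\frac{\alpha_iz^{1-\sigma}}{\alpha_iz^{1-\sigma}+1-\alpha_i}-z\lambda .
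\]
This is the value of the excess demand for the first good, at relative price $z$, in a CES economy with elasticity $\sigma$. We have $E(1)=0$ and
\[
 E'(1)=\sum_iw_i\big(\alpha_i\beta_i+(1-\sigma)\alpha_i(1-\alpha_i)\big)-\lambda=\lambda(1-\lambda)\Big(\frac{\ell}{4(1-\sigma)}-\sigma\Big)>0 .
\]
As $z\to0$, $E(z)$ is asymptotic to a positive multiple of $z^{1-\sigma}$. As $z\to\infty$, it is asymptotic to a negative multiple of $z^\sigma$. Hence there are $z_0<z_1<z_2<z_3$ at which $E$ has signs $+,-,+,-$.

\step{Step 2. Epstein-Zin demand:} Let $\Omega$ be finite, and let the filtration be constant, except possibly at one date $\epsilon\in(0,1)$ when the state is revealed. Let $D$ be positive and piecewise continuous, and bounded away from $0$ and $\infty$. Define $P$ backwards from $P_1=D_1$ by
\begin{equation}\label{eq:ode}
 \frac{d}{dt}\big(e^{-\delta\psi t}P_t^{1-\psi}\big)=-\delta^\psi e^{-\delta\psi t}D_t^{1-\psi}\quad(t\neq\epsilon),\qquad P_{\epsilon-}^p=\E[P_\epsilon^p].
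\end{equation}
Under \eqref{eq:EZ}, $k^*(z)=(\delta^\psi z^{1-\psi}-\delta\psi)/(\psi-1)$, so the differential equation is $\dot P=Pk^*(D/P)$. Every plan satisfies $\dot v=-vk(c/v)$ away from $\epsilon$, and $v_{\epsilon-}^{1-\gamma}=\E[v_\epsilon^{1-\gamma}]$. Therefore
\[
 \frac d{dt}(Pv)\geq-Dc,\qquad\E[P_\epsilon v_\epsilon]\geq P_{\epsilon-}v_{\epsilon-} .
\]
The second inequality is the reverse H\"older inequality with the conjugate exponents $p$ and $1-\gamma$. Thus $\pair{D}{c}\geq P_0v_0$ for every plan. Equality holds if $c=(\delta P/D)^\psi v$ on $(0,1)$ and $v_\epsilon=v_{\epsilon-}(P_\epsilon/P_{\epsilon-})^{-1/\gamma}$. Started from $v_0=w/P_0$, and with $c_1=v_1$, these rules define a plan, which is therefore optimal for the budget $w$. It has two properties:
\begin{enumerate}
\item[(A)] On an interval without news, the remaining budget $Pv$ is proportional to $e^{-\delta\psi t}P_t^{1-\psi}$. Indeed, both decay at the rate $\delta^\psi(D/P)^{1-\psi}$.
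\item[(B)] At time $\epsilon$, the remaining budget is divided among the states in proportion to their probability times $P_\epsilon^p$.
\end{enumerate}

\step{Step 3. The case $\sigma=\psi$:} Let $\Omega$ be a single point, and let the interest rate be zero. Fix $d\in(0,z_0)$. Aggregate income consists of $e_0=\lambda$, with shares $\vt$, and $e_1=(1-\lambda)/d$, with shares $\bar\vt$. For $z\in[z_0,z_3]$, let $D=z$ on $[0,1)$ and $D_1=d$. This function is nonincreasing, so it belongs to $\cD$. Agent $i$ has budget $z\lambda\vt^i+(1-\lambda)\bar\vt^i$. By (A) and \eqref{eq:ode}, the ratio of her spending on $(0,1)$ to her spending at time $1$ is
\[
 z^{1-\psi}\;\frac{\delta_i^{\psi-1}(e^{\delta_i\psi}-1)}{\psi\,d^{1-\psi}} .
\]
The fraction is continuous in $\delta_i$, and tends to $0$ and $\infty$ as $\delta_i\to0$ and $\delta_i\to\infty$. Choose $\delta_i$ so that it equals $\alpha_i/(1-\alpha_i)$. Aggregate consumption $C$ then satisfies $z(\int_0^1C_tdt-e_0)=E(z)$. At a zero of $E$ we get $X\geq0$ and $X_1=0$, and the budget identities give $C_1=e_1$. Thus, after normalization, three zeros of $E$ in $[z_0,z_3]$ give three distinct equilibria.

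\step{Step 4. The case $\sigma=1/\gamma$:} Now $p=1-\sigma$. Two equally likely states $s=1,2$ are revealed at a small time $\epsilon$. The interest rate is zero until $2\epsilon$. Afterwards it is a constant $r>0$ in state $1$, and zero in state $2$. Let $S^0$ be the price of the riskless asset. For a constant $\kappa>0$ and $z\in[z_0,z_3]$, set $d_1=\kappa z$, $d_2=1$, and
\[
 D_t=\tfrac12(d_1+d_2)\quad\text{for } t<\epsilon,\qquad D_t=d_s/S^0_t\quad\text{for } t\geq\epsilon\text{ in state } s.
\]
Then $DS^0$ is a martingale, so $D\in\cD$. The initial capital is $\sqrt\epsilon$, with shares $\vt$. In state $s$, an amount $y_s$ is paid at a constant rate on $(\epsilon,2\epsilon)$. Here $y_1=2\lambda/\kappa$, with shares $\vt$, and $y_2=2(1-\lambda)$, with shares $\bar\vt$. There is no other income. As $\epsilon\to0$, the budget of agent $i$ tends to $z\lambda\vt^i+(1-\lambda)\bar\vt^i$.

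By \eqref{eq:ode}, the ratio of the values of $P_\epsilon$ in states $1$ and $2$ tends to $\kappa z\,\Pi(\delta)$, where
\[
 \Pi(\delta)=\Big(\frac{\Phi(\delta,r)}{\Phi(\delta,0)}\Big)^{\frac1{1-\psi}},\qquad
 \Phi(\delta,r)=\delta^\psi\int_0^1e^{-(\delta\psi+(1-\psi)r)t}dt+e^{-\delta\psi-(1-\psi)r}.
\]
The function $\Pi$ is continuous, with $\Pi(0+)=e^{-r}$ and $\Pi(\infty)=1$. Choose first $\kappa$ and then $r$ so large that all numbers $(\alpha_i/(1-\alpha_i))^{1/p}$ lie in $(\kappa e^{-r},\kappa)$. We can then choose $\delta_i$ with $(\kappa\Pi(\delta_i))^p=\alpha_i/(1-\alpha_i)$. None of these constants depends on $\epsilon$ or $z$.

Prices and price indices are bounded away from $0$ and $\infty$, uniformly in small $\epsilon$ and in $z\in[z_0,z_3]$. By Step 2, aggregate consumption $C$ is uniformly bounded as well. Let $W_s$ be the value at time $\epsilon$ in state $s$, discounted with $S^0$, of all consumption after $\epsilon$. Spending before $\epsilon$ is $O(\epsilon)$, so (B) gives
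\[
 \tfrac12d_1(W_1-y_1)\to E(z),\qquad\tfrac12d_2(W_2-y_2)\to-E(z)\qquad\text{as }\epsilon\to0 .
\]
For small $\epsilon$, the continuous function $z\mapsto(W_1-y_1)-(W_2-y_2)$ therefore has signs $+,-,+,-$ at $z_0,\dots,z_3$. It has at least three zeros.

It remains to check feasibility at such a zero. With $X_\epsilon=\sqrt\epsilon-\int_0^\epsilon C_tdt$, the sum of the budget identities reads $\sum_sd_s(W_s-y_s-X_\epsilon)=0$. Hence $W_s=X_\epsilon+y_s$ in both states, which gives $C_1=X_1$. Since $C$ is uniformly bounded and $\epsilon$ is small, $X$ is positive on $[0,\epsilon]$ and increasing on $[\epsilon,2\epsilon]$. Afterwards $X$ is the discounted value of the remaining consumption, which is nonnegative. Thus each zero gives an equilibrium. These equilibria are distinct, because their ratios $d_1/d_2$ differ.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:explicit}]
In each case, let $\Theta$ be the set of share vectors which satisfy the stated bounds. Fix $\vt,\bar\vt\in\Theta$ and $\lambda\in(0,1)$.

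(i) The ratios $\rho_i=\vt^i/\bar\vt^i$ lie in an interval $[1/a,b]$ with $a,b\geq1$ and $ab\leq R$. Define $w$ and $\beta$ as in Step 1 above. Then
\[
 \beta_i-\lambda=\lambda(1-\lambda)\frac{\rho_i-1}{\lambda\rho_i+1-\lambda}
\]
is increasing in $\rho_i$. The variance $\lambda(1-\lambda)\ell_\lambda$ of $\beta$ is at most $(\max\beta-\lambda)(\lambda-\min\beta)$. Therefore
\[
 \ell_\lambda(\vt,\bar\vt)\leq\frac{\lambda(1-\lambda)(a-1)(b-1)}{(\lambda b+1-\lambda)((1-\lambda)a+\lambda)}\leq\Big(\frac{\sqrt{ab}-1}{\sqrt{ab}+1}\Big)^2\leq\Big(\frac{\sqrt R-1}{\sqrt R+1}\Big)^2 .
\]
The middle inequality uses $a+b\geq2\sqrt{ab}$ in the numerator and the Cauchy-Schwarz inequality in the denominator. The right-hand side is at most $4\sigma(1-\sigma)$ if and only if $R\leq R(\sigma)$, so Theorem \ref{thm:unique} applies. Equality holds throughout for $\lambda=1/2$, $\vt=(\sqrt R,1)/(1+\sqrt R)$ and $\bar\vt=(1,\sqrt R)/(1+\sqrt R)$. Hence Theorem \ref{thm:sharp} gives at least three equilibria when $R>R(\sigma)$.

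(ii) The $i$-th term of $\ell_\lambda$ is at most $(1-\lambda)(\vt^i-\bar\vt^i)^++\lambda(\bar\vt^i-\vt^i)^+$. Summing over $i$,
\[
 \ell_\lambda(\vt,\bar\vt)\leq1-\sum_i\min\{\vt^i,\bar\vt^i\}\leq1-(1-2\sigma)^2=4\sigma(1-\sigma),
\]
and Theorem \ref{thm:unique} applies again.
\end{proof}

\end{document}
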